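\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\pmb{x}}
\newcommand{\vxi}{\pmb{\xi}}
\newcommand{\hxi}{\hat{\pmb{\xi}}}
\newcommand{\veta}{\pmb{\eta}}
\newcommand{\vD}{\pmb{\Delta}}
\newcommand{\emp}{\widehat{\mathbb{P}}^N}
\newcommand{\CVaR}{\mathrm{CVaR}^{\alpha}}

\begin{document}

\title{The limits of sample distortion in Wasserstein robust combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the worst Conditional Value at Risk of a 0-1 solution over a Wasserstein ball, defined by a $q$-norm and a sample of $N$ cost vectors. The support set is a convex body and the risk level is $l/N$, where $1\leq l<N$ is an integer. Jackiewicz, Kasperski and Zieli\'nski stated that a worst distribution can be obtained by moving the sample points without splitting their mass, and asked about the complexity of computing it. A dichotomy is proved. For each fixed support, norm and solution, either a closed formula holds, or their statement fails and finding a worst distortion of the sample is weakly NP-hard. The hardness assumes that $q$ is rational or infinite and that the support has a polynomial membership test. In dimension at least three, the formula holds for all solutions only if $q=1$ and the support is an upward closed part of a hyperrectangle. Forbidding the splitting loses a factor of at most $1+1/l$, and at most $1+1/(4l)$ for hyperrectangles. Both bounds are tight, the latter for each $q>1$. For hyperrectangles and rational or infinite $q>1$, the shortest path problem without splitting is shown to be $\Sigma_2^p$-hard.
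\end{abstract}

\section{Introduction}

The costs in a combinatorial optimization problem are often known only through a small sample. One can then protect a solution against all probability distributions within a prescribed Wasserstein distance of the empirical one~\cite{KE18,GK23}. Wang et al.~\cite{WYSZ20} combined this approach with the Conditional Value at Risk (CVaR) for the shortest path problem. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23} extended it to all combinatorial problems and to convex support sets.

The solution methods in~\cite{JKZ23} start from the statement that some worst distribution is a \emph{distorted sample}, which arises when each of the $N$ sample points is moved with its whole mass (\cite[Lemma~1]{JKZ23}, following~\cite[Lemma~2]{WYSZ20}). For a risk level $l/N$, a hyperrectangle and the 1-norm, this leads to a closed formula~\cite[Proposition~4]{JKZ23}. For other bounded supports and norms, a worst distorted sample is found by a mixed integer program, which is called in each step of a row generation algorithm. The complexity of this step is left open in~\cite{JKZ23}, where better algorithms for particular supports, such as ellipsoids, are also requested.

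We show that the case solved in~\cite{JKZ23} is essentially the only easy one. For risk levels $l/N<1$ and supports that are convex bodies, we give a geometric condition on the support, the norm and the solution. If it holds, then the closed formula is valid. If it does not, then \cite[Lemma~1]{JKZ23} is false for some sample and, under mild computability assumptions, finding a worst distorted sample is weakly NP-hard. The support is fixed in this result, so a single disc in the plane is already hard. In dimension at least three, the condition holds for all solutions only for the 1-norm and an upward closed part of a hyperrectangle. We then determine the largest possible error of the model based on distorted samples. It is a factor of $1+1/l$ in general, and $1+1/(4l)$ for hyperrectangles and any $q$-norm with $q>1$. Finally, for hyperrectangles and the maximum norm, which is the setting of the experiments in~\cite{JKZ23}, this model is $\Sigma_2^p$-complete for the shortest path problem, although the Wasserstein problem itself is in NP.

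The closest earlier results concern expected losses. Gao and Kleywegt~\cite{GK23} proved that distorted samples suffice for concave losses and that $N+1$ atoms suffice whenever a worst distribution exists. They also approximated the ball by distributions with many equally weighted atoms. An example with one sample point in~\cite{KENS19} shows that a convex loss can require splitting. It does not settle the case of CVaR at level $l/N$, for which no splitting is needed in dimension one. Worst distributions in the whole ball can be found by convex programming~\cite{KE18}, and Proposition~\ref{prel} below only adapts this known fact. The compact formulations in~\cite[Section~3]{WYSZ20} and the hardness results in~\cite{JKZ23} do not use distorted samples, so our counterexamples do not affect them.

Section~\ref{sform} defines the two models and compares them on a small example. Section~\ref{sadv} contains the dichotomy and the classification of the support sets. In Section~\ref{ssolve} we prove the tight error bounds and the $\Sigma_2^p$-hardness. The main construction is given in the Appendix.

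\section{Problem formulation}\label{sform}

Let $\mathcal{X}\subseteq\{0,1\}^n$ be a set of feasible solutions. The cost vector is random and takes values in a \emph{convex body} $\Xi\subseteq\R^n_+$, that is, in a compact convex set with nonempty interior. We write $\|\cdot\|$ for the $q$-norm, $q\in[1,\infty]$, and $[N]$ for $\{1,\dots,N\}$. For numbers $a_i$ and a set of indices $A$, we put $a(A)=\sum_{i\in A}a_i$.

A sample $\hxi_1,\dots,\hxi_N\in\Xi$ defines the empirical distribution $\emp$, which gives mass $1/N$ to each sample point. The Wasserstein ball $\mathbb{B}_\epsilon$ consists of the distributions on $\Xi$ that can be coupled with $\emp$ so that the expected distance is at most $\epsilon$. Put $B=N\epsilon$. The set of distorted samples is
$$\mathcal{B}_\epsilon=\Big\{(\vxi_1,\dots,\vxi_N)\in\Xi^N:\ \sum_{i=1}^N\|\vxi_i-\hxi_i\|\leq B\Big\}.$$
We identify a distorted sample with its empirical distribution, so $\mathcal{B}_\epsilon\subseteq\mathbb{B}_\epsilon$. For a random cost $Y$ and $\alpha\in(0,1]$, we use the standard representations (see, e.g.,~\cite{SDR09})
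\begin{equation}\label{ecvar}
\CVaR[Y]=\min_{t\in\R}\Big\{t+\frac1\alpha\mathrm{E}[Y-t]_+\Big\}
=\max\Big\{\frac1\alpha\mathrm{E}[\omega Y]:\ 0\leq\omega\leq1,\ \mathrm{E}[\omega]=\alpha\Big\},
\end{equation}
where $\omega$ is a random variable. For a nonzero $\x\in\{0,1\}^n$, define
$$V(\x)=\sup_{\mathbb{P}\in\mathbb{B}_\epsilon}\CVaR_{\mathbb{P}}[\x^T\tilde{\vxi}],\qquad
V_N(\x)=\max_{\mathbb{P}\in\mathcal{B}_\epsilon}\CVaR_{\mathbb{P}}[\x^T\tilde{\vxi}].$$
The problem $\textsc{Distr}~\mathcal{P}$ is to minimize $V$ over $\mathcal{X}$, and $\textsc{Distr}_N~\mathcal{P}$ is to minimize $V_N$. The statement of~\cite[Lemma~1]{JKZ23} is that $V=V_N$.

For a fixed $\x$, let $M=\max_{\vxi\in\Xi}\x^T\vxi$, and call the set of maximizers the \emph{top face}. If $\alpha=1$, then $V=V_N$ by~\cite{GK23}. If $\alpha N$ is not an integer, then the equality fails for every $\Xi$. Indeed, place the whole sample at one point at distance $r>0$ from the top face, and take $\epsilon=\alpha r$. Then $V(\x)=M$, but $V_N(\x)=M$ would require moving $\lceil\alpha N\rceil$ points by $r$. From now on, as in~\cite[Sections 4.2 and 4.3]{JKZ23}, we take $\alpha$ to be a multiple of $1/N$:
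$$\alpha=l/N,\qquad l\in\{1,\dots,N-1\}.$$
The CVaR under a distorted sample is then the mean of the $l$ largest costs.

The equality can fail in this case too. Let $\Xi=[0,3]^2$, $q=\infty$, $\x=(1,1)$, $\hxi_1=(3,0)$, $\hxi_2=(1,1)$ and $\alpha=\epsilon=\frac12$. Spending the whole budget $B=1$ on either point raises its cost to 4, so $V_N(\x)=4$. Moving half of the mass of $\hxi_2$ to $(3,3)$ gives $V(\x)\geq(6+3)/2=4.5$. The proof in~\cite{JKZ23} identifies the maximization of $\sum_i[\x^T\vxi_i-t]_+$ over $\mathcal{B}_\epsilon$ with its Lagrangian dual. This objective is not concave, and a duality gap can occur.

Both values are described by the following program:
\begin{equation}\label{eprog}
\begin{array}{ll}
\max & \sum_{i=1}^N y_i\,\x^T\veta_i\\[1mm]
 & \sum_{i=1}^N y_i\|\veta_i-\hxi_i\|\leq B,\\[1mm]
 & \sum_{i=1}^N y_i=l,\\[1mm]
 & \veta_i\in\Xi,\quad 0\leq y_i\leq1,\qquad i\in[N].
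\end{array}
\end{equation}

\begin{prop}\label{prel}
The optimal value of~(\ref{eprog}) is $lV(\x)$, and it is attained by a solution in which either none or exactly two of the $y_i$ are fractional. If $\pmb{y}$ is required to be binary, then the optimal value is $lV_N(\x)$.
\end{prop}
\begin{proof}
The proof is in the Appendix.
\end{proof}

After substituting $\pmb{z}_i=y_i\veta_i$, the objective is linear and the constraints on $\pmb{z}_i$ are $\pmb{z}_i\in y_i\Xi$ and $\sum_i\|\pmb{z}_i-y_i\hxi_i\|\leq B$. This is a convex program of the type used in~\cite{KE18}. It is a second-order cone program if $\Xi$ is an ellipsoid and $q\in\{1,2,\infty\}$, and a linear program if $\Xi$ is a polytope and $q\in\{1,\infty\}$. The binary version of~(\ref{eprog}) is equivalent to the mixed integer program in~\cite[Section~4.3]{JKZ23}.

We will also use the functions
\begin{equation}\label{ef}
f_{\vxi}(r)=\max\{\x^T\veta:\ \veta\in\Xi,\ \|\veta-\vxi\|\leq r\},\qquad \vxi\in\Xi,\ r\geq0.
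\end{equation}
They are nonnegative, nondecreasing and concave in $r$. We write $f_i$ for $f_{\hxi_i}$. Thus $lV_N(\x)$ is the maximum of $\sum_{i\in A}f_i(r_i)$ subject to $|A|=l$ and $r(A)\leq B$.

\section{Computing a worst distorted sample}\label{sadv}

Fix $\Xi$, $q$, $\x$ and a rational $\alpha\in(0,1)$. In the problem \textsc{Adv}, we are given a rational sample with $\alpha N$ integer, a radius $\epsilon$ and an accuracy $\gamma>0$, all encoded in binary. We seek $V_N(\x)$ up to the additive error $\gamma$. The pair $(\Xi,q)$ is \emph{computable} if $q$ is rational or infinite and membership of a rational point in $\Xi$ can be tested in polynomial time.

Let $L$ be the dual norm of $\x$, so that $\x^T\vD\leq L\|\vD\|$ for every $\vD\in\R^n$. Call $\vD$ \emph{steepest} if equality holds. We say that $\x$ is \emph{unobstructed} if for every $\vxi\in\Xi$ there is a steepest $\vD$ such that $\vxi+\vD$ lies in the top face. Otherwise $\x$ is \emph{obstructed}. The next lemma shows that any obstruction is enough to encode \textsc{Subset Sum}. It needs no assumption on the boundary of $\Xi$.

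\begin{lem}\label{lenc}
Let $\x$ be obstructed. For all integers $1\leq l<N$ and $a_1,\dots,a_N,T\geq0$, there are a rational sample in $\Xi$ and positive rationals $B$, $W$, $\theta$ with the following properties.
\begin{enumerate}
\item[(a)] Each $\pmb{y}\in[0,1]^N$ with $\sum_i y_i=l$ and $\sum_i a_iy_i=T$ extends to a feasible solution of~(\ref{eprog}) of value at least $W$.
\item[(b)] If no binary $\pmb{y}$ satisfies these two equations, then $lV_N(\x)\leq W-\theta$.
\end{enumerate}
For fixed $\x$ and a fixed computable pair $(\Xi,q)$, these data can be constructed in polynomial time.
\end{lem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{thm}\label{tdich}
Fix a convex body $\Xi\subseteq\R^n_+$, $q\in[1,\infty]$ and a nonzero $\x\in\{0,1\}^n$.
\begin{enumerate}
\item If $\x$ is unobstructed, then for each sample, radius and $\alpha=l/N$,
\begin{equation}\label{eclosed}
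V(\x)=V_N(\x)=\min\Big\{M,\ \CVaR_{\emp}[\x^T\tilde{\vxi}]+\frac{L\epsilon}{\alpha}\Big\}.
\end{equation}
If, in addition, $(\Xi,q)$ is computable, then \textsc{Adv} is polynomially solvable.
\item If $\x$ is obstructed, then for all $1\leq l<N$ there are a sample and a radius with $V_N(\x)<V(\x)$. If, in addition, $(\Xi,q)$ is computable, then \textsc{Adv} is NP-hard for each fixed rational $\alpha\in(0,1)$.
\end{enumerate}
\end{thm}
\begin{proof}
The objective of~(\ref{eprog}) is at most $lM$. It is also at most
$$\sum_i y_i\,\x^T\hxi_i+LB\leq l\,\CVaR_{\emp}[\x^T\tilde{\vxi}]+LB.$$
Let $\x$ be unobstructed. Move the $l$ most expensive sample points, one after another, along steepest vectors to the top face, and stop when all have arrived or the budget is spent. Each unit of the budget adds $L$ to their total cost, so one of the two bounds is attained. Since $B/l=\epsilon/\alpha$, we get~(\ref{eclosed}). For a computable pair, $M$ can be approximated in polynomial time by the ellipsoid method (see Step~5 in the Appendix), and hence so can~(\ref{eclosed}).

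Let $\x$ be obstructed. Apply Lemma~\ref{lenc} to $\pmb{a}=(2,0,\dots,0)$ and $T=1$. The two equations have no binary solution, but they are satisfied by $y_1=\frac12$ and $y_i=(l-\frac12)/(N-1)$ for $i>1$. Hence $lV_N(\x)<W\leq lV(\x)$.

Now take an instance $a_1,\dots,a_m,T$ of the NP-complete \textsc{Subset Sum} problem. Choose $N=O(m)$ so that $l=\alpha N$ is an integer, $l\geq m$ and $N-l\geq m$, and put $a_i=0$ for $i>m$. Each subset of $[m]$ can be completed with zero items to a set of size $l$. By Lemma~\ref{lenc} and Proposition~\ref{prel}, $lV_N(\x)\geq W$ if the answer is yes, and $lV_N(\x)\leq W-\theta$ otherwise. The accuracy $\gamma=\theta/(3l)$ separates these cases.
\end{proof}

It remains to find out which case occurs. We call $\Xi$ an \emph{upward closed part of a hyperrectangle} if there is $\pmb{b}$ such that $\Xi\subseteq[\pmb{0},\pmb{b}]$ and $[\vxi,\pmb{b}]\subseteq\Xi$ for all $\vxi\in\Xi$.

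\begin{thm}\label{tclass}
Let $\Xi\subseteq\R^n_+$ be a convex body and $q\in[1,\infty]$.
\begin{enumerate}
\item If $\Xi$ is a hyperrectangle, then $\x$ is obstructed if and only if $q>1$ and $\x$ has at least two ones.
\item If $\Xi$ is an ellipsoid and $n\geq2$, then every nonzero $\x$ is obstructed.
\item If $n\geq3$, then all nonzero $\x\in\{0,1\}^n$ are unobstructed if and only if $q=1$ and $\Xi$ is an upward closed part of a hyperrectangle.
\end{enumerate}
\end{thm}
\begin{proof}
Let $S=\{j:x_j=1\}$. The equality cases of H\"older's inequality describe the steepest vectors. For $q=1$, they are the nonnegative vectors that vanish outside $S$. For $1<q<\infty$, they are the vectors $t\x$ with $t\geq0$. For $q=\infty$, they satisfy $\Delta_j=t$ on $S$ and $|\Delta_j|\leq t$ outside $S$, for some $t\geq0$.

In a hyperrectangle, the top face is reached by raising the coordinates in $S$ to their upper bounds. This move is steepest if $q=1$ or $|S|=1$. If $q>1$ and $|S|\geq2$, then a steepest vector raises these coordinates equally, whereas some points have unequal distances to their upper bounds. This proves the first claim.

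The top face of an ellipsoid is a single point $\overline{\vxi}$, at which the tangent hyperplane is orthogonal to $\x$. As $\vxi$ tends to $\overline{\vxi}$ along the boundary, $\x^T(\overline{\vxi}-\vxi)/\|\overline{\vxi}-\vxi\|$ tends to $0<L$. This proves the second claim.

Let $q=1$. In an upward closed part of a hyperrectangle, we can raise the coordinates in $S$ to their upper bounds, so each $\x$ is unobstructed. Conversely, suppose that the unit vectors are unobstructed, and put $b_j=\max_{\vxi\in\Xi}\xi_j$. Then any coordinate $j$ of any point can be raised to $b_j$ without leaving $\Xi$. So for each $\vxi\in\Xi$, the set $\Xi$ contains all vertices of $[\vxi,\pmb{b}]$, and hence all of $[\vxi,\pmb{b}]$.

Finally, let $q>1$ and $n\geq3$. Suppose that both $\pmb{1}=(1,\dots,1)$ and $\x=(1,\dots,1,0)$ are unobstructed, and let $F$ be the top face for $\pmb{1}$. Then $\Xi\subseteq F-\R_+\pmb{1}$, so $F$ has dimension $n-1$. Therefore $\x^T\vxi$ is not constant on $F$, and some $\vxi\in F$ lies outside the top face for $\x$. There is then a nonzero vector $\vD$, steepest for $\x$, with $\vxi+\vD\in\Xi$. It satisfies $\pmb{1}^T\vD\geq(n-2)t>0$, which contradicts $\vxi\in F$.
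\end{proof}

Theorems~\ref{tdich} and~\ref{tclass} show exactly how far~\cite[Proposition~4]{JKZ23} can be extended.

\begin{cor}
Let $\Xi\subseteq\R^n_+$ be a convex body, $n\geq3$ and $1\leq l<N$. Then $V_N(\x)=V(\x)$ for all $\x$, all samples and all radii if and only if $q=1$ and $\Xi$ is an upward closed part of a hyperrectangle. For every other computable pair $(\Xi,q)$, there is $\x$ for which \textsc{Adv} is NP-hard at each fixed rational $\alpha\in(0,1)$.
\end{cor}

This hardness is of the weak type. A standard rounding argument gives a method whose effort is polynomial in the inverse of the relative error.

\begin{prop}
For each $\gamma\in(0,1)$, a distorted sample with CVaR at least $(1-\gamma)V_N(\x)$ can be found by solving $O(Nl/\gamma)$ convex problems~(\ref{ef}) and performing $O(Nl^3/\gamma^2)$ arithmetic operations.
\end{prop}
\begin{proof}
We may assume $B>0$. Let $m=\lceil l/\gamma\rceil$ and take optimal $A$ and $r_i$. Round each $(1-\gamma)r_i$ up to a multiple of $B/m$. The total is at most $(1-\gamma)B+lB/m\leq B$, and $f_i((1-\gamma)r_i)\geq(1-\gamma)f_i(r_i)$ by concavity. The best solution with such distances is found by dynamic programming. A state consists of the number of points examined, the number chosen and the budget used. There are $O(Nlm)$ states, each with $O(m)$ transitions.
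\end{proof}

\section{Solving the problem over distorted samples}\label{ssolve}

The row generation algorithm in~\cite{JKZ23} solves $\textsc{Distr}_N~\mathcal{P}$. We now determine how well this problem approximates $\textsc{Distr}~\mathcal{P}$, and how hard it is.

\subsection{A general convex support set}

\begin{thm}\label{tgen}
For each convex body $\Xi\subseteq\R^n_+$ and $\alpha=l/N$, we have $V(\x)\leq(1+\frac1l)V_N(\x)$. The factor is best possible for all $q\in[1,\infty]$ and $1\leq l<N$, even for triangles in the plane.
\end{thm}
\begin{proof}
Take the optimal solution from Proposition~\ref{prel}. At most $l+1$ of the $y_i$ are positive. The points $(1-y_i)\hxi_i+y_i\veta_i$ form a distorted sample, and their costs are at least $y_i\,\x^T\veta_i$. Hence some $l+1$ of them have total cost at least $lV(\x)$. Dropping the cheapest one gives $lV_N(\x)\geq\frac{l}{l+1}\,lV(\x)$.

For tightness, let $\Xi$ have the vertices $(0,0)$, $(K,0)$ and $(1,K^2)$, where $K>1$. Let $\x=(1,0)$, $B=1$, $\hxi_1=(0,0)$ and $\hxi_i=(1,K^2)$ for $i>1$. All points of $\Xi$ satisfy $\xi_1\leq1+(K^2-\xi_2)/K$, so $f_i(1)\leq1+1/K$ for $i>1$. Also $f_1(1)\leq1$, and thus $V_N(\x)\leq1+1/K$. Choosing $y_1=1/K$, $\veta_1=(K,0)$ and $\veta_i=\hxi_i$ for $i>1$ gives $lV(\x)\geq l+1-1/K$. Now let $K\to\infty$.
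\end{proof}

\subsection{A hyperrectangle and $q>1$}

For a hyperrectangle and $q=1$, the two models coincide by~(\ref{eclosed}). For all other $q$, the worst error is the same.

\begin{thm}\label{tbox}
If $\Xi\subseteq\R^n_+$ is a hyperrectangle, $q\in(1,\infty]$ and $\alpha=l/N$, then $V(\x)\leq(1+\frac1{4l})V_N(\x)$. When $n$ is unrestricted, the factor is best possible for each such $q$ and all $1\leq l<N$.
\end{thm}
\begin{proof}
Lowering a coordinate never helps in~(\ref{ef}), so we may assume that $\Xi=[\pmb{0},\pmb{b}]$. Clearly $f_{\pmb{0}}\leq f_{\vxi}$ for each $\vxi\in\Xi$. We claim that
\begin{equation}\label{einc}
f_{\vxi}(r')-f_{\vxi}(r)\leq f_{\pmb{0}}(r')-f_{\pmb{0}}(r),\qquad 0\leq r\leq r'.
\end{equation}
Let $\pmb{g}$ be the vector of the slacks $g_j=b_j-\xi_j$ over $j$ with $x_j=1$. For $r\geq\|\pmb{g}\|$, the function $f_{\vxi}$ is constant. For $0<r<\|\pmb{g}\|$, an optimal move raises coordinate $j$ by $\min\{g_j,\tau\}$, where $\tau$ is chosen so that the move has norm $r$. Apart from finitely many $r$, the derivative $f'_{\vxi}(r)$ equals $(r/\tau)^{q-1}$ if $q<\infty$, and $|\{j:g_j>r\}|$ if $q=\infty$. Enlarging $\pmb{g}$ cannot increase $\tau$, so it cannot decrease the derivative. This gives~(\ref{einc}).

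Take the optimal solution from Proposition~\ref{prel} and put $r_i=\|\veta_i-\hxi_i\|$. Then $\x^T\veta_i=f_i(r_i)$ whenever $y_i>0$. If $\pmb{y}$ is binary, there is nothing to prove. Otherwise, renumber the points so that $y_1=t\in(0,1)$, $y_2=1-t$ and $r_1\leq r_2$. Let $J=\{i:y_i=1\}$, $H=\sum_{i\in J}f_i(r_i)$ and $r=tr_1+(1-t)r_2$. We have $|J|=l-1$ and
$$lV(\x)=H+tf_1(r_1)+(1-t)f_2(r_2).$$
Either of the first two points can be added to $J$ with the distance $r$. By concavity,
\begin{align*}
lV_N(\x)&\geq H+tf_1(r)+(1-t)f_2(r)\\
&\geq H+t^2f_1(r_1)+t(1-t)\big(f_1(r_2)+f_2(r_1)\big)+(1-t)^2f_2(r_2).
\end{align*}
Subtracting, we obtain
$$l\big(V(\x)-V_N(\x)\big)\leq t(1-t)\big(f_2(r_2)-f_2(r_1)-f_1(r_2)+f_1(r_1)\big).$$
Two applications of~(\ref{einc}) and the inequality $f_{\pmb{0}}\leq f_1$ yield
$$f_2(r_2)-f_2(r_1)\leq f_{\pmb{0}}(r_2)-f_{\pmb{0}}(r_1)\leq f_1(r_2)-f_1(r_1)+f_1(0).$$
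Hence $l(V(\x)-V_N(\x))\leq f_1(0)/4$.

It remains to show that $f_1(0)\leq V_N(\x)$. Take $i\in J$ and a small $\delta>0$. In the convex form of~(\ref{eprog}), multiply $(y_i,\pmb{z}_i)$ by $1-\delta$ and add $(\delta,\delta\hxi_1)$ to $(y_1,\pmb{z}_1)$. The solution stays feasible and its value changes by $\delta(f_1(0)-f_i(r_i))$. So $f_i(r_i)\geq f_1(0)$ by optimality, and $lV_N(\x)\geq H+f_1(0)\geq lf_1(0)$.

For tightness, let $\Xi=[0,\frac1m]^m\times[0,\frac12]$, $\x=\pmb{1}$ and $B=\frac12m^{1/q-1}$. Put $\hxi_1=(0,\dots,0,\frac12)$ and $\hxi_i=(\frac1m,\dots,\frac1m,0)$ for $i>1$. Then $f_1(B)=1$ and $f_i(B)\leq1+B$, so $V_N(\x)\leq1+B$. The upper corner has cost $\frac32$ and lies at distance $2B$ from $\hxi_1$. Taking it as $\veta_1$, with $y_1=\frac12$ and the other points unmoved, gives $lV(\x)\geq l+\frac14$. Since $q>1$, we have $B\to0$ as $m\to\infty$.
\end{proof}

\begin{cor}
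For $\alpha=l/N<1$, an optimal solution to $\textsc{Distr}_N~\mathcal{P}$ is a $(1+\frac1l)$-approximate solution to $\textsc{Distr}~\mathcal{P}$, and a $(1+\frac1{4l})$-approximate one if $\Xi$ is a hyperrectangle. The first ratio is tight for each $q$, and the second for each $q>1$.
\end{cor}
\begin{proof}
The guarantees follow from $V_N\leq V$ and Theorems~\ref{tgen} and~\ref{tbox}. In the two examples, add a coordinate with range $[0,c]$ and value $c$ at all sample points, where $c$ is slightly larger than $V_N(\x)$. Let $\mathcal{X}$ consist of $(\x,0)$ and the new unit vector. Then $\textsc{Distr}_N~\mathcal{P}$ selects $(\x,0)$, while the other solution has $V=c$.
\end{proof}

We turn to the complexity. In \textsc{Representatives Selection} (\textsc{RS}), the elements are partitioned into groups and a solution picks one element from each group. It is the special case of \textsc{Shortest Path} and of \textsc{Spanning Tree} in which the graph is a chain of bundles of parallel arcs. The problem $\textsc{Distr}_N$~\textsc{RS} is NP-hard by~\cite{JKZ23}. Below, the hyperrectangle is part of the input, and we ask whether the optimal value is at most a given rational number.

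\begin{thm}\label{tsigma}
Fix a rational $\alpha\in(0,1)$ and a rational or infinite $q>1$. Then $\textsc{Distr}_N$~\textsc{RS} with a hyperrectangle as the support and with $\alpha N$ integer is $\Sigma_2^p$-hard. For $q=\infty$ it is $\Sigma_2^p$-complete. The same holds for \textsc{Shortest Path} and \textsc{Spanning Tree}.
\end{thm}
\begin{proof}
The following problem is $\Sigma_2^p$-complete~\cite{EW13}. We are given a list of positive integers and positive integers $R$ and $m$, where $m$ is at most the length of the list. Is some integer in $[R,R+2^m)$ not the sum of a sublist? Put $1,2,\dots,2^{m-1}$ in front of the list, denote the result by $a_1,\dots,a_k$, and let $T=R+2^m-1$. The question becomes whether there is $Z\subseteq[m]$ such that
\begin{equation}\label{equest}
a(Z\cup Y)\neq T\quad\text{for all }Y\subseteq[k]\setminus[m].
\end{equation}

We first scale the numbers. For $c\geq0$, define
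$$G(c)=\max\{u+u':\ 0\leq u\leq c,\ u'\geq0,\ \|(u,u')\|\leq1\},\qquad\Phi(c)=G(c)-c/2.$$
Then $1\leq G\leq2$, and $\Phi$ is concave and $\frac12$-Lipschitz. If $q=\infty$, then $\Phi(c)=\frac32-\frac12|c-1|$. If $q<\infty$, then $\Phi(c)=c/2+(1-c^q)^{1/q}$ on $[0,2^{-1/q}]$. On this interval $\Phi'$ decreases from $\frac12$ to $-\frac12$, and $\Phi''<0$ in the interior. In both cases, $\Phi$ has a unique maximizer $c^*\in(0,1]$, and $c^*$ and $\Phi^*=\Phi(c^*)\geq1$ are algebraic constants. Moreover, there is a rational constant $\beta\in(0,1]$ such that $\Phi(c)\leq\Phi^*-\beta t^2$ whenever $|c-c^*|\geq t$ and $0<t\leq c^*/3$.

Fix a rational constant $t_0\in(0,c^*/3]$, put $t=t_0/T$, and compute a rational $\kappa$ with $|\kappa T-c^*|\leq\beta t^2$. Then $\kappa\geq2t$, so $|\kappa T'-c^*|\geq t$ for each integer $T'\neq T$. Compute a rational $\phi$ strictly between $\Phi^*-\beta t^2$ and $\Phi^*-\beta t^2/2$. Then $\phi>0$, and for integers $T'\geq0$,
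\begin{equation}\label{ephi}
\Phi(\kappa T')>\phi\iff T'=T.
\end{equation}

Choose $N=O(k)$ so that $l=\alpha N$ is an integer, $l\geq k$ and $N-l\geq k$. Put $a_i=0$ for $i>k$, $c_i=\kappa a_i$, $C=c([N])$, $K=C+2$ and $B=1$. The groups are $\{e\}$, $\{e'\}$ and $\{j,\bar{j}\}$ for $j\in[m]$. The support is $[\pmb{0},\pmb{b}]$, where
$$b_e=b_{\bar{j}}=C,\qquad b_j=C+\frac{c_j}{2l},\qquad b_{e'}=K+1.$$
The point $\hxi_i$ agrees with $\pmb{b}$ outside two coordinates. For $i\leq m$, its coordinate $i$ is $b_i-c_i$ and its coordinate $e'$ is $K$. For $i>m$, its coordinate $e$ is $C-c_i$ and its coordinate $e'$ is $c_i/2$.

A solution $\x$ corresponds to the set $Z$ of those $j\in[m]$ that it picks. Fix $A\subseteq[N]$ with $|A|=l$, and put $Y=A\setminus[m]$ and $\Gamma=l(m+1)C$. The total cost of $\x$ under the sample points in $A$ is
$$\Gamma+c(Z)/2+K\,|A\cap[m]|-c(A\cap Z)-c(Y)/2.$$
In each point $i\in A$, the coordinate $e'$ has slack at least 1. If $i\in(A\cap Z)\cup Y$, one other coordinate used by $\x$ has slack $c_i$. All remaining coordinates used by $\x$ have no slack. Hence the largest increase of the total cost is $G(c(A\cap Z)+c(Y))$. Indeed, the upper bound follows by adding the two-dimensional vectors of increases and applying the triangle inequality. It is attained by dividing an optimal pair $(u,u')$ among the points in proportion to the slacks $c_i$, or arbitrarily if their sum is zero.

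If $[m]\subseteq A$, the resulting total is $\Gamma+mK+\Phi(c(Z\cup Y))$. Otherwise, it is at most $\Gamma+C/2+(m-1)K+2\leq\Gamma+mK$. Each set $[m]\cup Y$ with $Y\subseteq[k]\setminus[m]$ can be completed with zero items to a set of size $l$. By~(\ref{ephi}), we get $lV_N(\x)\leq\Gamma+mK+\phi$ if and only if~(\ref{equest}) holds. This proves the hardness.

For $q=\infty$ and fixed $\x$ and $A$, the largest total cost is the value of a linear program. We ask whether there is $\x$ such that this value is within the bound for all $A$, so the problem is in $\Sigma_2^p$.
\end{proof}

For a hyperrectangle and $q=\infty$, the value $V(\x)$ is given by a linear program. So \textsc{Distr Shortest Path} is in NP, and it has a compact mixed integer linear formulation~\cite{WYSZ20}. By Theorem~\ref{tsigma}, no such formulation of the model with distorted samples can be built in polynomial time, unless $\mathrm{NP}=\Sigma_2^p$.

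\section{Conclusions}

For convex bodies and risk levels $l/N<1$, a single geometric condition decides whether distorted samples describe the worst CVaR. For computable supports and norms, it also separates the polynomial cases of finding a worst distorted sample from the NP-hard ones, which answers the question posed in~\cite{JKZ23}. Ellipsoids of dimension at least two are always on the hard side. The row generation algorithm of~\cite{JKZ23} can be repaired by solving~(\ref{eprog}) with continuous $\pmb{y}$ and adding the cut given by $\frac1l\sum_iy_i\veta_i$. This cut is valid because the constraints of~(\ref{eprog}) do not involve $\x$. The subproblem then becomes convex, and the algorithm addresses $\textsc{Distr}~\mathcal{P}$ itself.

We do not know the largest ratio $V/V_N$ for ellipsoids. It would also be interesting to extend Theorem~\ref{tdich} to ordered weighted averages with arbitrary nonincreasing weights.

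\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prel}]
Given a feasible solution of~(\ref{eprog}), move the mass $y_i/N$ from $\hxi_i$ to $\veta_i$ for each $i$. The resulting distribution lies in $\mathbb{B}_\epsilon$. Taking $\omega$ in~(\ref{ecvar}) to be the indicator of the moved mass shows that $lV(\x)$ is at least the objective value.

Conversely, let $\tilde{\vxi}$ have a distribution in $\mathbb{B}_\epsilon$. It can be coupled with a uniform index $I\in[N]$ so that $\mathrm{E}\|\tilde{\vxi}-\hxi_I\|\leq\epsilon$. Let $\omega$ be optimal in~(\ref{ecvar}) for $Y=\x^T\tilde{\vxi}$. Put $y_i=\mathrm{E}[\omega\mid I=i]$ and $\veta_i=\mathrm{E}[\omega\tilde{\vxi}\mid I=i]/y_i$, with $\veta_i=\hxi_i$ if $y_i=0$. Then $\veta_i\in\Xi$ and $\sum_iy_i=l$. Jensen's inequality gives $\sum_iy_i\|\veta_i-\hxi_i\|\leq N\epsilon$. The objective value is $N\,\mathrm{E}[\omega Y]=l\,\CVaR[Y]$.

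The optimum of~(\ref{eprog}) is attained by compactness. For fixed optimal $\veta_i$, we have a linear program in $\pmb{y}$ with two constraints besides the bounds. A vertex has at most two fractional components, and it cannot have exactly one since $l$ is an integer. Finally, a binary $\pmb{y}$ selects the $l$ points that determine the CVaR of a distorted sample, and the other points need not be moved.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lenc}]
We construct points $\hxi_i$ such that raising the cost of $\hxi_i$ to $v$ requires a distance of at least $\mu(v-v_0)$, up to a negligible error. This line is common to all points, and it is nearly attained only close to a value $v_i$ that encodes $a_i$. The difficulty is to find a slope $\mu$ for which the distance does not follow the line over a longer interval. This is done in Step~3, by a quantitative and algorithmic analogue of the fact that the segments on a convex surface have few directions~\cite{M60,ELR70}. All constants, including those hidden in $O(\cdot)$, depend only on $\Xi$, $q$ and $\x$.

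\medskip\noindent\emph{Step 1: constants and parameters.}
For $\vxi\in\R^n$ and $v\leq M$, let
$$D(\vxi,v)=\min\{\|\veta-\vxi\|:\ \veta\in\Xi,\ \x^T\veta\geq v\}.$$
This function is jointly convex, 1-Lipschitz in $\vxi$ and nondecreasing in $v$. It satisfies $D(\vxi,v)\geq[v-\x^T\vxi]_+/L$. By compactness, $D(\vxi,v)\to D(\vxi,M)$ as $v\uparrow M$.

Since $\x$ is obstructed, $D(\vxi,M)>(M-\x^T\vxi)/L$ for some $\vxi\in\Xi$. By continuity, there are a rational interior point $\vxi^1$ of $\Xi$ and rationals $v_0\in(\x^T\vxi^1,M)$, $\mu_0$, $\mu_1$ such that
\begin{equation}\label{emu}
\frac1L<\mu_0<\mu_1<\frac{D(\vxi^1,v_0)}{v_0-\x^T\vxi^1}.
\end{equation}
Choose a rational interior point $\vxi^0$ with $\x^T\vxi^0>v_0$, and put
$$\vxi(s)=(1-s)\vxi^0+s\vxi^1,\qquad d(s,v)=D(\vxi(s),v),\qquad s\in\R.$$
Then $d$ is jointly convex and $O(1)$-Lipschitz in $s$. Fix $\rho>0$ such that $\Xi$ contains the ball of radius $2\rho$ around $\vxi(s)$ for each $s\in[0,1]$. Fix a rational $h>0$ with $v_0+3h<\x^T\vxi^0$ and $2\mu_1h\leq\rho$.

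For the given integers, define
$$\sigma=\frac{h}{N(1+\max_ia_i)},\qquad v_i=v_0+h+N\sigma a_i\quad(i\in[N]),\qquad W=l(v_0+h)+N\sigma T.$$
Note that $v_i\in[v_0+h,v_0+2h]$. Let $\delta=2^{-k}$ be the largest power of two not exceeding $c_0\sigma/N^3$, where $c_0>0$ is a sufficiently small rational constant. Put $\theta=\delta^3$. Whenever we approximate a function below, we use a fixed deterministic rule, so equal arguments give equal approximations.

\medskip\noindent\emph{Step 2: a point with a prescribed slope at $v_i$.}
Let $\psi_i(s)=(d(s,v_i+\theta)-d(s,v_i))/\theta$. This function is $O(1/\theta)$-Lipschitz. We have $\psi_i(0)=0$, because $v_i+\theta<\x^T\vxi^0$. Also $\psi_i(1)>\mu_1$, by~(\ref{emu}) and the convexity of $D(\vxi^1,\cdot)$, which vanishes at $\x^T\vxi^1$. Let $\tilde\psi_i$ approximate $\psi_i$ within $\theta$.

For $\mu\in[\mu_0,\mu_1]$, bisect $[0,1]$ as follows. If the midpoint $s$ satisfies $\tilde\psi_i(s)\leq\mu$, keep the right half, and otherwise keep the left half. Stop at length $\theta^2$ and let $s_i(\mu)$ be the left endpoint. Throughout, $\psi_i\leq\mu+\theta$ at the left endpoint and $\psi_i\geq\mu-\theta$ at the right one. Hence
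\begin{equation}\label{epsi}
|\psi_i(s_i(\mu))-\mu|=O(\theta).
\end{equation}
The function $s_i(\mu)$ is nondecreasing. Indeed, if the runs for $\mu<\mu'$ ever separate, then the first keeps the left half and the second keeps the right half.

For $s=s_i(\mu)$, define
$$E_i(\mu,v)=d(s,v)-d(s,v_i)-\mu(v-v_i).$$
This function is convex in $v$ and vanishes at $v_i$. Outside $(v_i,v_i+\theta)$, convexity gives $d(s,v)\geq d(s,v_i)+\psi_i(s)(v-v_i)$. Inside this interval, $d(s,v)\geq d(s,v_i)$. So~(\ref{epsi}) implies
\begin{equation}\label{elow}
E_i(\mu,v)\geq-O(\theta),\qquad v\in[0,M].
\end{equation}
We also have
\begin{equation}\label{efar}
d(s_i(\mu),v_i)\geq\rho.
\end{equation}
Otherwise $v_i<\x^T\vxi(s)+L\rho$, and so $v_i+\theta\leq\x^T\vxi(s)+2L\rho$. By the choice of $\rho$, we then get $d(s,v)=[v-\x^T\vxi(s)]_+/L$ for all $v\leq v_i+\theta$. Thus $\psi_i(s)\leq1/L$, which contradicts~(\ref{emu}) and~(\ref{epsi}) for small $c_0$.

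\medskip\noindent\emph{Step 3: a slope that suits all points.}
We now find $\mu$ such that, for all $i\in[N]$,
\begin{equation}\label{esharp}
E_i(\mu,v)\geq\delta^2\quad\text{whenever }v\leq M\text{ and }|v-v_i|\geq\sigma.
\end{equation}
For $i\in[N]$ and $e\in\{-1,1\}$, put
$$g_{ie}(s)=d(s,v_i+e\sigma/2),\qquad p_{ie}(s)=\frac{g_{ie}(s+\theta)-g_{ie}(s)}{\theta}.$$
Each $p_{ie}$ is nondecreasing and bounded in absolute value by a constant. So all terms of
$$Q(\mu)=\sum_is_i(\mu)+\sum_{i,e}p_{ie}(s_i(\mu))$$
are nondecreasing in $\mu$, and $Q(\mu_1)-Q(\mu_0)=O(N)$. Let $\tilde Q$ approximate $Q$ within $\delta$. Halve $[\mu_0,\mu_1]$ $k$ times, always keeping a half on which the increment of $\tilde Q$ is smaller. We obtain an interval $\Lambda$ of length $(\mu_1-\mu_0)\delta$ on which $Q$, and hence each of its terms, increases by $O(N\delta)$.

Call $\mu$ \emph{flat} for $(i,e)$ if $E_i(\mu,v_i+e\sigma)\leq3\delta^2$. Suppose that $\mu<\mu'$ in $\Lambda$ are both flat for $(i,e)$. Write $s=s_i(\mu)$, $s'=s_i(\mu')$, $\bar s=(s+s')/2$, $g=g_{ie}$, $p=p_{ie}$ and $w=v_i+e\sigma/2$. The function $u\mapsto\frac1\theta\int_u^{u+\theta}g$ has the nondecreasing derivative $p$ and differs from $g$ by $O(\theta)$. Therefore
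\begin{equation}\label{esecond}
g(s)+g(s')-2g(\bar s)\leq\tfrac12(s'-s)\big(p(s')-p(s)\big)+O(\theta)=O(N^2\delta^2).
\end{equation}
The two numbers $w\pm\sigma/2$ are $v_i$ and $v_i+e\sigma$. By flatness and~(\ref{elow}), we have $E_i(\mu,w\pm\sigma/2)\leq E_i(\mu,w)+O(\delta^2)$, and likewise for $\mu'$. In particular,
$$d(s,w+\tfrac\sigma2)\leq g(s)+\tfrac{\mu\sigma}{2}+O(\delta^2),\qquad
d(s',w-\tfrac\sigma2)\leq g(s')-\tfrac{\mu'\sigma}{2}+O(\delta^2).$$
By the joint convexity of $d$, the two left-hand sides sum to at least $2g(\bar s)$. Together with~(\ref{esecond}), this gives
$$\mu'-\mu=O(N^2\delta^2/\sigma)=O(c_0\delta/N).$$

Consider $2N+1$ equally spaced points of $\Lambda$, with spacing $(\mu_1-\mu_0)\delta/(2N)$. For small $c_0$, each of the $2N$ pairs $(i,e)$ has at most one flat point among them. So some point is flat for no pair. Approximate all values $E_i(\mu,v_i\pm\sigma)$ at these points within $\delta^2$, and select a point $\mu$ at which all approximations exceed $2\delta^2$. Such a point exists, and its true values exceed $\delta^2$. Since $E_i(\mu,\cdot)$ is convex and vanishes at $v_i$, we get~(\ref{esharp}). We fix this $\mu$ and write $s_i=s_i(\mu)$ and $E_i(v)=E_i(\mu,v)$.

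\medskip\noindent\emph{Step 4: the sample.}
Put $r_i=\mu(v_i-v_0)\in(0,\rho]$ and $B=\mu(W-lv_0)$. Choose a rational $\veta_i\in\Xi$ with
$$\x^T\veta_i\geq v_i,\qquad\|\veta_i-\vxi(s_i)\|\leq d(s_i,v_i)+\theta.$$
By~(\ref{efar}), the segment from $\vxi(s_i)$ to $\veta_i$ has length at least $r_i$. Let $\hxi_i$ be a rational point of this segment with $r_i-\theta\leq\|\veta_i-\hxi_i\|\leq r_i$.

If $\pmb{y}$ is as in~(a), then $\sum_iy_iv_i=W$ and $\sum_iy_ir_i=B$. So $\pmb{y}$ and the points $\veta_i$ form a feasible solution of~(\ref{eprog}) of value at least $W$. This proves~(a).

For~(b), note that $\|\hxi_i-\vxi(s_i)\|\leq d(s_i,v_i)-r_i+2\theta$. By the triangle inequality, each $\veta\in\Xi$ of cost $v=\x^T\veta$ satisfies
\begin{equation}\label{edist}
\|\veta-\hxi_i\|\geq d(s_i,v)-d(s_i,v_i)+r_i-2\theta=E_i(v)+\mu(v-v_0)-2\theta.
\end{equation}
Suppose that $lV_N(\x)>W-\theta$. Then the points of some set $A$ with $|A|=l$ can be moved, within the budget $B$, to points with costs $w_i$ such that $w(A)>W-\theta$. Summing~(\ref{edist}) over $A$ gives
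$$\sum_{i\in A}E_i(w_i)+\mu\big(w(A)-W\big)\leq2l\theta.$$
By~(\ref{elow}) and the bound on $w(A)$, each of the $l+1$ terms on the left is at least $-O(\theta)$. So each has absolute value $O(N\theta)$. For small $c_0$, this implies $|w(A)-W|<\sigma$ and $E_i(w_i)<\delta^2$. By~(\ref{esharp}), we get $|w_i-v_i|<\sigma$ for $i\in A$. Consequently,
$$N\sigma\,|a(A)-T|=|v(A)-W|<(l+1)\sigma\leq N\sigma.$$
As $a(A)$ and $T$ are integers, they are equal. This proves~(b).

\medskip\noindent\emph{Step 5: running time.}
Let $(\Xi,q)$ be computable. We use the following form of the ellipsoid method~\cite[Theorem~4.3.13]{GLS88}. Suppose that a convex body is given by a membership test, a ball contained in it and a ball containing it, and that a convex function can be evaluated to any accuracy in polynomial time. Then the function can be minimized over the body, up to an error $\gamma$ in feasibility and in value, in time polynomial in the input size and $\log(1/\gamma)$.

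The construction evaluates $d(s,v)$ only for $v\leq v_0+3h$. For such $v$, the body $\{\veta\in\Xi:\x^T\veta\geq v\}$ contains a fixed ball around $\vxi^0$. A slight contraction towards $\vxi^0$ turns a nearly feasible point into a feasible one. Hence the approximations of $d$ and the points $\veta_i$ can be computed in polynomial time, and the points $\hxi_i$ are obtained by approximating a norm. Each bisection has $O(k)$ steps, where $k=O(\log N+\log(1+\max_ia_i))$, and all numbers have polynomial length. So the whole construction is deterministic and takes polynomial time.
\end{proof}

\end{document}
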